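\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}
\newcommand{\wh}{\widehat}
\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\pr}[2]{\big(#1\,\big|\,#2\big)}
\DeclareMathOperator{\sgn}{sgn}

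\begin{document}

\title{\bf Solvability of Monotone Forward-Backward Volterra Integral Equations with Continuous Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study deterministic coupled forward-backward Volterra integral equations (FBVIEs, for short) in $\R^n$ on an arbitrary finite horizon. Li, Wang, and Yong proved unique solvability for globally Lipschitz coefficients, under a strong non-local monotonicity condition imposed at every instant. We obtain the same conclusion for continuous coefficients of arbitrary growth. Only the time integral of their condition is needed, and its terminal map may be any continuous monotone function. We also allow the backward equation to depend nonlinearly on a weighted integral of the future of its unknown. For this larger class, under continuity, integrated monotonicity, and superlinear coercivity, a solution exists if and only if the forward equation has a global solution for at least one continuous input. Examples show that this criterion can fail, and that linear coercivity is insufficient. The proof rests on the fact that monotonicity forces the integrands to be affine in the pointwise value of the backward unknown.

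\medskip

\noindent{\bf Keywords.} forward-backward Volterra integral equation, non-Lipschitz coefficients, monotone operator, Leray--Schauder theorem.

\medskip

\noindent{\bf AMS subject classifications.} 45D05, 45G15, 47H05, 49K21.

\section{Introduction}

Coupled forward-backward Volterra integral equations (FBVIEs, for short) arise when the maximum principle is applied to a system with memory; see \cite{Carlson1987,Lin2020}. For instance, suppose that one minimizes
$$
\int_0^T\Big[Q(t,X(t))+\frac12|u(t)|^2\Big]dt+M(X(T))
$$
subject to $X(t)=\f(t)+\int_0^t[A(t,s)X(s)+B(t,s)u(s)]ds$. With $q=Q_x$ and $G=M_x$, an optimal control is $u=-\zeta$, where
\begin{equation}\label{OS}
\left\{\begin{aligned}
X(t)&=\f(t)+\int_0^t\big[A(t,s)X(s)-B(t,s)\zeta(s)\big]ds,\\
Y(t)&=q(t,X(t))+A(T,t)^\top G(X(T))+\int_t^TA(s,t)^\top Y(s)ds,\\
\zeta(t)&=\int_t^TB(r,t)^\top Y(r)dr+B(T,t)^\top G(X(T)).
\end{aligned}\right.
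\end{equation}
Already for the convex costs $|x|^4$ and $|x|^{3/2}$, the coefficients of \eqref{OS} are not globally Lipschitz. We are therefore interested in the following FBVIE, with coefficients that are only continuous:
\begin{equation}\label{FBVIE}
\left\{\begin{aligned}
X(t)&=\f(t)+\int_0^tf\big(t,s,X(s),Y(s),\cK Y(s),X(T)\big)ds,\\
Y(t)&=h\big(t,X(t),\cK Y(t),X(T)\big)+\int_t^Tg(t,s,X(s),Y(s))ds,
\end{aligned}\right.\qquad t\in[0,T].
\end{equation}
Here $\cK v(t)=\int_t^TK(t,r)v(r)dr$. The argument of $f$ and $h$ occupied by $\cK Y$ will be called $z$.

\medskip

Short-time solvability of related stochastic systems is due to Hamaguchi \cite{Hamaguchi2021}. Decoupling was discussed by Wang, Yong, and Zhang \cite{WYZhang2022}, and was carried out for linear-quadratic problems by Wang, Yong, and Zhou \cite{WYZhou2023}. The work closest to ours is that of Li, Wang, and Yong \cite{LWY2024}, who treated \eqref{FBVIE} with $h$ independent of $z$. They introduced the {\it non-local monotonicity condition}
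\begin{equation}\label{MC}
\begin{aligned}
&\int_t^T\lan\wh v(s),\wh f(s,t)\ran ds-\Big\lan\wh h(t)+\int_t^T\wh g(t,s)ds,\,\wh w(t)\Big\ran\\
&\qquad+\lan G(w_1(T))-G(w_2(T)),\wh f(T,t)\ran\les-\gamma|\wh w(t)|^2,\qquad t\in[0,T].
\end{aligned}
\end{equation}
In it, $\gamma>0$, the pairs $(w_1,v_1)$ and $(w_2,v_2)$ are arbitrary continuous functions substituted for $(X,Y)$, and a hat denotes the difference of the two resulting quantities. The map $G$ is smooth and satisfies
\begin{equation}\label{MC-G}
\lan G(\xi)-G(\eta),\xi-\eta\ran\ges|G_0^{1/2}(\xi-\eta)|^2,\qquad|G(\xi)-G(\eta)|\les C|G_0^{1/2}(\xi-\eta)|
\end{equation}
for some matrix $G_0\ges0$. Their Theorem 2.1 gives a unique solution if, in addition, the coefficients are globally Lipschitz in the unknowns and uniformly H\"older in $t$. The proof extends the method of continuation of \cite{HuPeng1995,Yong1997,PengWu1999}, whose step length is determined by the Lipschitz constant. Recent uses of that method for other forward-backward systems, such as \cite{Yu2022,Keyworth2026}, also assume global Lipschitz bounds. This suggests two questions.

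\medskip

(i) {\it Does the theorem of {\rm\cite{LWY2024}} need any Lipschitz or growth assumption?}

\medskip

(ii) {\it What can prevent a monotone system of the more general form \eqref{FBVIE} from having a solution?}

\medskip

The answer to (i) is no. Theorem \ref{thm:LWY} gives existence, uniqueness, and continuous dependence on $\f$ for continuous coefficients, with $h$ independent of $z$. It requires only the integral of \eqref{MC} over $[0,T]$, and it replaces \eqref{MC-G} by continuity and monotonicity of $G$. Theorem \ref{thm:main} answers (ii) under integrated monotonicity and a superlinear coercivity condition, which is weaker than $\gamma>0$. The only obstruction is that the forward equation may fail to have a solution on $[0,T]$ for every choice of the input $Y$.

\medskip

Two classical theories are related to these results. Brezis and Browder \cite{BB1974,BB1975} solved Hammerstein equations without growth conditions, for a monotone kernel operator from $L^1$ to $L^\infty$ and, for instance, a nonlinearity that is scalar and nondecreasing or the gradient of a convex function. From them we borrow the $L^1$--$L^\infty$ duality and the idea of deriving uniform integrability from monotonicity. For convex Bolza problems governed by ordinary differential equations, Rockafellar \cite{Rock1970,Rock1971} linked the existence of Hamiltonian trajectories to primal and dual attainability conditions. System \eqref{FBVIE} is not assumed to be of Hammerstein form or to come from a minimization problem. We also use Minty's perturbation device \cite{Minty1962} and the argument behind the local boundedness of monotone operators \cite{Rock1969}.

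\medskip

The difficulty is to bound solutions uniformly when nothing is known about the growth of the coefficients. We first show that monotonicity makes $f$ and $g$ affine in $Y(s)$, so that the system can be tested against functions that are bounded only in $L^1$. From any unbounded sequence of solutions we then extract a nonzero integrable function whose pairing with every residual of the forward equation is nonpositive. A second use of monotonicity, together with the Volterra structure, excludes such a function under the hypotheses of our theorems.

\medskip

Section \ref{sec:pre} contains the assumptions and the theorems, and Section \ref{sec:well} the proofs. Section \ref{sec:ex} gives two applications and two examples on the limits of the hypotheses.

\section{Preliminary and the main results}\label{sec:pre}

Fix $T>0$ and set
$$
\Delta_*=\{(t,s):0\les s\les t\les T\},\qquad\Delta^*=\{(t,s):0\les t\les s\les T\}.
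$$
We write $\cC=C([0,T];\R^n)$ and $L^p=L^p([0,T];\R^n)$, with norms $\|\cdot\|_\infty$ and $\|\cdot\|_p$, and $\pr{a}{b}=\int_0^T\lan a(t),b(t)\ran dt$. For $y\in\R^n$, let $\sgn y=y/|y|$, with $\sgn0=0$. A {\it solution} of \eqref{FBVIE} is a pair in $\cC\times\cC$. We use three spaces of triples $\theta=(w,v,\eta)$:
$$
\Theta_c=\{(w,v,w(T)):w,v\in\cC\},\qquad\Theta_b=L^\infty\times L^\infty\times\R^n,\qquad\Theta=L^\infty\times L^1\times\R^n.
$$

\noindent{\bf(H1)} The maps $f:\Delta_*\times\R^n\times\R^n\times\R^m\times\R^n\to\R^n$, $g:\Delta^*\times\R^n\times\R^n\to\R^n$, $h:[0,T]\times\R^n\times\R^m\times\R^n\to\R^n$, and $K:\Delta^*\to\R^{m\times n}$ are continuous.

\medskip

For $\theta\in\Theta_b$, put
\begin{align*}
\cF(\theta)(t)&=\int_0^tf(t,s,w(s),v(s),\cK v(s),\eta)ds,\\
\cH(\theta)(t)&=h(t,w(t),\cK v(t),\eta)+\int_t^Tg(t,s,w(s),v(s))ds.
\end{align*}
Given $G:\R^n\to\R^n$ and $\theta_i=(w_i,v_i,\eta_i)$, define
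\begin{equation}\label{E}
\begin{aligned}
\cE(\theta_1,\theta_2)={}&\pr{\cH(\theta_1)-\cH(\theta_2)}{w_1-w_2}-\pr{\cF(\theta_1)-\cF(\theta_2)}{v_1-v_2}\\
&-\lan\cF(\theta_1)(T)-\cF(\theta_2)(T),\,G(\eta_1)-G(\eta_2)\ran.
\end{aligned}
\end{equation}
Up to sign, this is the time integral of the expression in \eqref{MC}; see Subsection \ref{sub:comparison}.

\medskip

\noindent{\bf(H2)} (Integrated monotonicity) There is a continuous $G$, with $\lan G(\xi)-G(\eta),\xi-\eta\ran\ges0$ for all $\xi,\eta\in\R^n$, such that $\cE\ges0$ on $\Theta_c\times\Theta_c$.

\medskip

\noindent{\bf(H3)} (Superlinear coercivity) At least one of the following holds.

(a) For every $N>0$ there is $C_N\ges0$ such that
$$
N\|w\|_1\les\cE(\theta,0)+C_N,\qquad\theta\in\Theta_c.
$$

(b) There is $L\ges0$ such that, for every $N>0$, there is $C_N\ges0$ with
$$
N\Big(|\cF(\theta)(t)|-L\int_0^t|w(s)|ds\Big)\les\cE(\theta,0)+C_N,\qquad\theta\in\Theta_c,\ t\in[0,T].
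$$

\noindent{\bf(H4)} (Strictness) If $\theta_1,\theta_2\in\Theta_c$ and $\cE(\theta_1,\theta_2)=0$, then either $w_1=w_2$, or there is a constant $C$ such that $|\cF(\theta_1)(t)-\cF(\theta_2)(t)|\les C\int_0^t|w_1(s)-w_2(s)|ds$ for all $t$.

\medskip

We call $\f\in\cC$ {\it feasible} if there are $w,v\in\cC$ with $w=\f+\cF(w,v,w(T))$. This notion involves neither $g$ nor $h$.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)--(H3)}.

{\rm(i)} For $\f\in\cC$, FBVIE \eqref{FBVIE} has a solution if and only if $\f$ is feasible.

{\rm(ii)} Suppose there is $L_0\ges0$ such that, for every $R>0$, there is $C_R$ with
\begin{equation}\label{growth}
|h(t,x,z,0)|\les L_0|z|+C_R,\qquad t\in[0,T],\ |x|\les R,\ z\in\R^m.
\end{equation}
Then \eqref{FBVIE} has a solution for every $\f\in\cC$.

{\rm(iii)} Suppose that {\rm(H4)} holds and that $h$ is Lipschitz in $z$ on each bounded subset of its domain. Then the solution is unique for each feasible $\f$, and $\f\mapsto(X,Y)$ is continuous, in the uniform norms, on the set of feasible $\f$.
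\end{theorem}

If $h$ does not depend on $z$, the conditions on $h$ in (ii) and (iii) hold automatically. This gives the following result for the system of \cite{LWY2024}.

\begin{theorem}\label{thm:LWY}
Assume {\rm(H1)}, with $h$ independent of $z$. Suppose that, for some continuous monotone $G$ and some $\gamma>0$,
\begin{equation}\label{IMC}
\cE(\theta_1,\theta_2)\ges\gamma\|w_1-w_2\|_2^2,\qquad\theta_1,\theta_2\in\Theta_c.
\end{equation}
This is the case, in particular, if \eqref{MC} holds with such a $G$. Then, for every $\f\in\cC$, FBVIE \eqref{FBVIE} has exactly one solution, and the solution depends continuously on $\f$.
\end{theorem}

\begin{remark}
The alternatives in (H3) are modelled on the two cases of the monotonicity condition of Peng and Wu \cite{PengWu1999}; see also Yu \cite{Yu2022}. In the control problem behind \eqref{OS}, alternative (a) draws on the cost of the state and (b) on the cost of the control. Neither requires $\gamma>0$.
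\end{remark}

We shall use the following consequences of (H1), uniform continuity on compact sets, and the Arzel\`a--Ascoli theorem. On a bounded subset of $\Theta_b$, the maps $\cF$ and $\cH$ are uniformly continuous into $L^\infty$. On such a set, $\cF(\theta)$, $\cK v$, and the integral term of $\cH(\theta)$ range in precompact subsets of $\cC$. We also note that
\begin{equation}\label{weak-strong}
\pr{a_k}{u_k}\to0\quad\text{if $\{a_k\}$ is precompact in $\cC$ and $u_k\to0$ weakly in $L^1$.}
\end{equation}

Two standard theorems are needed. By the {\it Dunford--Pettis theorem}, a bounded, uniformly integrable sequence in $L^1$ has a weakly convergent subsequence. The {\it Leray--Schauder theorem} \cite[Theorem 11.6]{GT}, after a translation, reads as follows. Let $\mathbb B$ be a Banach space, and let $\Phi:[0,1]\times\mathbb B\to\mathbb B$ be continuous and map bounded sets to precompact sets. If $\Phi(0,\cdot)$ is constant and the fixed points of the maps $\Phi(\alpha,\cdot)$, $\alpha\in[0,1]$, form a bounded set, then $\Phi(1,\cdot)$ has a fixed point.

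\section{Well-posedness}\label{sec:well}

\subsection{The structure imposed by monotonicity}

\begin{lemma}\label{lem:affine}
Assume {\rm(H1)} and {\rm(H2)}. There are continuous matrix-valued functions $D_f$ and $D_g$ such that, for all $x,y,\eta\in\R^n$ and $v\in L^1$,
\begin{equation}\label{affine}
\begin{aligned}
f(t,s,x,y,\cK v(s),\eta)&=f(t,s,x,0,\cK v(s),\eta)+D_f(t,s,\cK v(s),\eta)y,&&(t,s)\in\Delta_*,\\
g(t,s,x,y)&=g(t,s,x,0)+D_g(t,s)y,&&(t,s)\in\Delta^*.
\end{aligned}
\end{equation}
The formulas for $\cF$ and $\cH$ define continuous maps $\Theta\to\cC$ and $\Theta\to L^\infty$, which are bounded on bounded sets. Moreover, $\cE\ges0$ on $\Theta\times\Theta$.
\end{lemma}

\begin{proof}
{\it Step 1.} Given $\theta=(w,v,\eta)\in\Theta_b$, choose uniformly bounded $w^j,v^j\in\cC$ converging a.e.\ to $w,v$, with $w^j(T)=\eta$. Then $\cK v^j\to\cK v$ uniformly. By dominated convergence, $\cF(w^j,v^j,\eta)\to\cF(\theta)$ at every $t$ and $\cH(w^j,v^j,\eta)\to\cH(\theta)$ a.e., both boundedly. Hence $\cE\ges0$ on $\Theta_b\times\Theta_b$.

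\medskip

{\it Step 2.} We test this inequality with oscillating functions. Fix $v\in L^\infty$, points $\eta,x^0,x^1,y^0,y^1\in\R^n$, and $\tau_0,\tau_1>0$ with $\tau_0+\tau_1=1$. Set $y^*=\tau_0y^0+\tau_1y^1$ and
\begin{align*}
\Lambda_f(t,s,z)&=\sum_{i=0}^1\tau_i\big[f(t,s,x^i,y^*,z,\eta)-f(t,s,x^i,y^i,z,\eta)\big],\\
\Lambda_g(t,s)&=\sum_{i=0}^1\tau_i\big[g(t,s,x^i,y^*)-g(t,s,x^i,y^i)\big].
\end{align*}
Let $I=[s_0,s_0+\delta]\subset[0,T]$. Divide $I$ into $j$ equal intervals and split each in the ratio $\tau_0:\tau_1$. This gives a partition $I=I_j^0\cup I_j^1$ with $\mathbf1_{I_j^i}\to\tau_i\mathbf1_I$ weakly$^*$ as $j\to\infty$. Let $(w_j,v_j)$ equal $(x^i,y^i)$ on $I_j^i$ and $(0,v)$ outside $I$. Let $v^*$ equal $y^*$ on $I$ and $v$ outside $I$. Then $v_j\to v^*$ weakly in $L^1$, and $\cK v_j\to\cK v^*$ uniformly.

For $a,b\in\cC$ and $\e\in[0,1]$, put $\theta_j=(w_j,v_j,\eta)$ and $\theta_j^\e=(w_j+\e a,v^*+\e b,\eta)$. As $j\to\infty$, we have, pointwise and boundedly,
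\begin{align*}
\cF(\theta_j^0)(t)-\cF(\theta_j)(t)&\to\Gamma_f(t):=\int_{I\cap[0,t]}\Lambda_f(t,s,\cK v^*(s))ds,\\
\cH(\theta_j^0)(t)-\cH(\theta_j)(t)&\to\Gamma_g(t):=\int_{I\cap[t,T]}\Lambda_g(t,s)ds.
\end{align*}
In the second line, the two values of $h$ differ only in the argument $z$, so their difference tends to zero uniformly. By Step 1,
\begin{align*}
0\les\cE(\theta_j^\e,\theta_j)={}&\e\pr{\cH(\theta_j^\e)-\cH(\theta_j)}{a}-\e\pr{\cF(\theta_j^\e)-\cF(\theta_j)}{b}\\
&-\pr{\cF(\theta_j^\e)-\cF(\theta_j)}{v^*-v_j}.
\end{align*}
For fixed $\e>0$, the last pairing tends to zero by \eqref{weak-strong}. As $\e\to0$, the differences $\cF(\theta_j^\e)-\cF(\theta_j^0)$ and $\cH(\theta_j^\e)-\cH(\theta_j^0)$ tend to zero in $L^\infty$, uniformly in $j$. We divide by $\e$, let $j\to\infty$, and then let $\e\to0$. The result is $\pr{\Gamma_g}{a}-\pr{\Gamma_f}{b}\ges0$. Since $a,b$ are arbitrary, the continuous functions $\Gamma_f$ and $\Gamma_g$ vanish.

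Now divide by $\delta$ and let $\delta\to0$. Since $\|\cK v^*-\cK v\|_\infty=O(\delta)$, we get $\Lambda_f(t,s_0,\cK v(s_0))=0$ for $s_0<t$, and $\Lambda_g(t,s_0)=0$ for $t\les s_0<T$. By continuity, these identities hold on the closed triangles.

\medskip

{\it Step 3.} Taking $x^0=x^1=x$, we see that $y\mapsto f(t,s,x,y,\cK v(s),\eta)$ is affine. Call its linear part $D(x)$. For general $x^0,x^1$, the identity $\Lambda_f=0$ becomes
$$
\tau_0\tau_1[D(x^0)-D(x^1)](y^1-y^0)=0,
$$
so $D$ does not depend on $x$. The same argument applies to $g$. Let the columns of $D_f(t,s,z,\eta)$ be $f(t,s,0,e,z,\eta)-f(t,s,0,0,z,\eta)$, with $e$ running through the standard basis, and define $D_g$ likewise. Then \eqref{affine} holds for $v\in L^\infty$. It extends to $v\in L^1$ by density, because $\|\cK v\|_\infty\les\|K\|_\infty\|v\|_1$.

This last inequality and \eqref{affine} give the stated boundedness and continuity of $\cF$ and $\cH$ on $\Theta$. Finally, $\Theta_b$ is dense in $\Theta$, so $\cE\ges0$ on $\Theta\times\Theta$.
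\end{proof}

\subsection{Comparison with the condition of Li, Wang, and Yong}\label{sub:comparison}

By Fubini's theorem, for $\theta_1,\theta_2\in\Theta_c$,
$$
\int_0^T\!\!\int_t^T\lan\wh v(s),\wh f(s,t)\ran ds\,dt=\pr{\cF(\theta_1)-\cF(\theta_2)}{\wh v}.
$$
Also, $\int_0^T\wh f(T,t)dt=\cF(\theta_1)(T)-\cF(\theta_2)(T)$. Thus the integral of the left side of \eqref{MC} equals $-\cE(\theta_1,\theta_2)$, and \eqref{MC} implies \eqref{IMC}. Since $\|w\|_1^2\les T\|w\|_2^2$, condition \eqref{IMC} with a continuous monotone $G$ implies (H2), (H3)(a), and (H4). Example \ref{ex:nonlinear} shows that \eqref{IMC} is strictly weaker than \eqref{MC}.

The theorem of \cite{LWY2024} is stated for unknowns with two time arguments. These correspond one-to-one to solutions of \eqref{FBVIE}, through $X(t)=\mathcal X(t,t)$, $Y(t)=\mathcal Y(t,t)$, and
\begin{align*}
\mathcal X(t,s)&=\f(t)+\int_0^sf\big(t,r,X(r),Y(r),\cK Y(r),X(T)\big)dr,&&(t,s)\in\Delta_*,\\
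\mathcal Y(t,s)&=h(t,X(t),X(T))+\int_s^Tg(t,r,X(r),Y(r))dr,&&(t,s)\in\Delta^*.
\end{align*}
Hence Theorem \ref{thm:LWY} contains \cite[Theorem 2.1]{LWY2024}.

\subsection{Uniqueness}

\begin{proposition}\label{prop:unique}
Under {\rm(H1)}, {\rm(H2)}, and {\rm(H4)}, any two solutions of \eqref{FBVIE} have the same forward component. If $h$ is Lipschitz in $z$ on bounded sets, the two solutions coincide.
\end{proposition}

\begin{proof}
Let $\theta_i=(X_i,Y_i,X_i(T))$, $i=1,2$, come from two solutions. Then $\cF(\theta_1)-\cF(\theta_2)=X_1-X_2$ and $\cH(\theta_1)-\cH(\theta_2)=Y_1-Y_2$. The first two terms of \eqref{E} cancel, and
$$
0\les\cE(\theta_1,\theta_2)=-\lan X_1(T)-X_2(T),G(X_1(T))-G(X_2(T))\ran\les0.
$$
So (H4) gives $X_1=X_2$, either directly or through Gronwall's inequality. Under the Lipschitz condition in $z$, the backward equation and \eqref{affine} yield
$$
|Y_1(t)-Y_2(t)|\les C\int_t^T|Y_1(s)-Y_2(s)|ds.
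$$
Hence $Y_1=Y_2$.
\end{proof}

\subsection{Existence}

Fix $w_*\in\cC$, to be chosen later. For $\alpha\in[0,1]$, $\f\in\cC$, and $\theta=(w,v,\eta)\in\Theta$, set
$$
\cF_{\alpha,\f}(\theta)=\alpha[\f+\cF(\theta)]+(1-\alpha)w_*,\qquad\cH_\alpha(\theta)=\alpha\cH(\theta)+(1-\alpha)w.
$$
We embed \eqref{FBVIE}, which is the case $\alpha=1$, in the family
\begin{equation}\label{para}
X=\cF_{\alpha,\f}(X,Y,X(T)),\qquad Y=\cH_\alpha(X,Y,X(T)).
\end{equation}
Let $(X,Y)$ solve \eqref{para}, and write $\xi=X(T)$ and $\theta^\circ=(X,Y,\xi)$. For every $\theta\in\Theta$, definition \eqref{E} gives
\begin{align*}
\alpha\cE(\theta^\circ,\theta)+(1-\alpha)\|X-w\|_2^2={}&\pr{Y-\cH_\alpha(\theta)}{X-w}-\pr{X-\cF_{\alpha,\f}(\theta)}{Y-v}\\
&-\lan\xi-\cF_{\alpha,\f}(\theta)(T),G(\xi)-G(\eta)\ran.
\end{align*}
Subtract $\pr{Y-v}{X-w}$ from each of the first two pairings, and write $\xi=(\xi-\eta)+\eta$ in the third. We arrive at
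\begin{equation}\label{identity}
\begin{aligned}
&\alpha\cE(\theta^\circ,\theta)+(1-\alpha)\|X-w\|_2^2+\lan G(\xi)-G(\eta),\xi-\eta\ran\\
&\quad=\pr{v-\cH_\alpha(\theta)}{X-w}-\pr{w-\cF_{\alpha,\f}(\theta)}{Y-v}\\
&\qquad-\lan\eta-\cF_{\alpha,\f}(\theta)(T),G(\xi)-G(\eta)\ran.
\end{aligned}
\end{equation}
The three terms on the left are nonnegative. On the right, $f$, $g$, and $h$ are evaluated only at the test triple $\theta$. This is why their growth will play no role in the next lemma.

\begin{lemma}\label{lem:blowup}
Assume {\rm(H1)--(H3)}. Let $\alpha_k\to\alpha$ in $[0,1]$ and $\f_k\to\f$ in $\cC$, and let $(X_k,Y_k)$ solve \eqref{para} with data $(\alpha_k,\f_k)$. If $\|X_k\|_\infty+\|Y_k\|_\infty\to\infty$, then there is $\bar y\in L^1\setminus\{0\}$ such that
\begin{equation}\label{separation}
\pr{w-\cF_{\alpha,\f}(\theta)}{\bar y}\les0\qquad\text{for all }\theta=(w,v,\eta)\in\Theta.
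\end{equation}
\end{lemma}

\begin{proof}
Write $\cF_k=\cF_{\alpha_k,\f_k}$, $\xi_k=X_k(T)$, $\theta_k^\circ=(X_k,Y_k,\xi_k)$, and
$$
\lambda_k=1+\|Y_k\|_1+|G(\xi_k)|,\qquad(x_k,y_k,p_k)=\frac1{\lambda_k}\big(X_k,Y_k,G(\xi_k)\big).
$$
Thus $\|y_k\|_1+|p_k|=1-1/\lambda_k$. Let $c_0=\sup_k\|\cF_k(0)\|_\infty$. All constants below are independent of $k$.

\medskip

{\it Step 1. First estimates.} Put $S_k=\alpha_k\cE(\theta_k^\circ,0)+(1-\alpha_k)\|X_k\|_2^2$. Identity \eqref{identity} with $\theta=0$ gives
\begin{equation}\label{energy}
S_k+\lan G(\xi_k)-G(0),\xi_k\ran\les c_1(\lambda_k+\|X_k\|_1).
\end{equation}
We claim that for each $N>0$ there is $C_N'$ with
\begin{equation}\label{coercive}
N\|X_k\|_1\les S_k+C_N'.
\end{equation}
Under (H3)(a), this follows by taking a convex combination with the inequality $N\|X_k\|_1\les\|X_k\|_2^2+N^2T/4$. Under (H3)(b), for every $N'>0$,
$$
|X_k(t)|\les C+\alpha_k|\cF(\theta_k^\circ)(t)|\les C+L\int_0^t|X_k(s)|ds+\frac{S_k+C_{N'}}{N'}.
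$$
Gronwall's inequality and the choice $N'=NTe^{LT}$ give \eqref{coercive} again.

Combining \eqref{energy} and \eqref{coercive}, we obtain
\begin{equation}\label{L1}
(N-c_1)\|X_k\|_1\les c_1\lambda_k+C_N'\qquad\text{for every }N>0.
\end{equation}
In particular, for some $c_2$,
\begin{equation}\label{linear}
\|X_k\|_1\les c_2\lambda_k,\qquad\lan G(\xi_k)-G(0),\xi_k\ran\les c_2\lambda_k.
\end{equation}

Next take $\theta=(w,v,0)$ with $\|w\|_\infty+\|v\|_1\les R$. By Lemma \ref{lem:affine}, $\cF_k(\theta)$ and $\cH_{\alpha_k}(\theta)$ are bounded in $L^\infty$ by a constant depending only on $R$. Since the left side of \eqref{identity} is nonnegative,
\begin{equation}\label{test0}
\pr{w-\cF_k(\theta)}{Y_k}-\lan\cF_k(\theta)(T),G(\xi_k)\ran-\pr{v}{X_k}\les C_R(1+\|X_k\|_1).
\end{equation}
Taking $w=0$ and the supremum over $\|v\|_1\les1$, we find $\|X_k\|_\infty\les C\lambda_k$.

If $\lambda_k$ were bounded along a subsequence, then along it $\theta_k^\circ$ would be bounded in $\Theta$, and $Y_k=\cH_{\alpha_k}(\theta_k^\circ)$ would be bounded in $L^\infty$. This contradicts the hypothesis. So $\lambda_k\to\infty$, and \eqref{L1} yields $\|x_k\|_1\to0$. Dividing \eqref{test0} by $\lambda_k$, we conclude that
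\begin{equation}\label{test}
\limsup_{k\to\infty}\Big\{\pr{w_k-\cF_k(\theta_k)}{y_k}-\lan\cF_k(\theta_k)(T),p_k\ran-\pr{v_k}{x_k}\Big\}\les0
\end{equation}
for every sequence $\theta_k=(w_k,v_k,0)$ that is bounded in $\Theta$.

\medskip

{\it Step 2. The sequence $\{y_k\}$ is uniformly integrable.} Let $E_k\subset[0,T]$ be measurable sets with $|E_k|\to0$. For $R>0$, take $w_k=R\mathbf1_{E_k}\sgn y_k$ and $v_k=0$. Then $\|\cF_k(\theta_k)-\cF_k(0)\|_\infty\les C_R|E_k|\to0$, and \eqref{test} gives
$$
R\limsup_{k\to\infty}\int_{E_k}|y_k(t)|dt\les c_0.
$$
As $R$ is arbitrary, $\int_{E_k}|y_k|dt\to0$. This holds for every such sequence of sets, which proves the assertion.

\medskip

{\it Step 3. We have $\|x_k\|_\infty\to0$.} Choose $t_k$ and a unit vector $e_k$ with $\lan e_k,x_k(t_k)\ran=\|x_k\|_\infty$. Since $\|x_k\|_1\to0$, there are nondegenerate intervals $I_k=[a_k,b_k]\subset[0,T]$ containing $t_k$ such that
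$$
|I_k|\to0,\qquad\|x_k\|_1/|I_k|\to0.
$$
By continuity, $\lan e_k,x_k\ran\ges\frac12\|x_k\|_\infty$ on some nondegenerate interval $J_k\subset I_k$. For $R>0$, put
$$
\psi_k=\frac{\mathbf1_{I_k}}{|I_k|}-\frac{\mathbf1_{J_k}}{|J_k|},\qquad v_k=R\psi_ke_k,\qquad\theta_k=(0,v_k,0).
$$
Then $\|v_k\|_1\les2R$, the integral of $\psi_k$ is zero, and
\begin{equation}\label{dipole}
-\pr{v_k}{x_k}\ges\frac R2\|x_k\|_\infty-o(1).
\end{equation}

The functions $r_k=\cF(\theta_k)-\cF(0)$ are uniformly bounded by Lemma \ref{lem:affine}. We show that they tend to zero uniformly on $[0,a_k]\cup[b_k,T]$. Let $z_k=\cK v_k$ and $\Psi_k(s)=\int_s^{b_k}\psi_k(r)dr$. For $s\ges b_k$ we have $z_k(s)=0$. By uniform continuity of $K$,
\begin{align*}
z_k(s)&=\int_{I_k}[K(s,r)-K(s,a_k)]v_k(r)dr=o(1),&&s\les a_k,\\
z_k(s)&=\Psi_k(s)d_k+o(1),\qquad d_k:=RK(a_k,a_k)e_k,&&s\in I_k,
\end{align*}
uniformly in $s$. By \eqref{affine},
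$$
r_k(t)=\int_0^t\big[f(t,s,0,0,z_k(s),0)-f(t,s,0,0,0,0)\big]ds+\int_0^tD_f(t,s,z_k(s),0)v_k(s)ds.
$$
The first integral tends to zero uniformly in $t$, because $z_k$ is uniformly bounded and tends to zero uniformly outside $I_k$. The second vanishes for $t\les a_k$. For $t\ges b_k$, uniform continuity of $D_f$ on compact sets shows that it equals
$$
-R\int_{a_k}^{b_k}D_f(t,a_k,\Psi_k(s)d_k,0)e_k\,\Psi_k'(s)ds+o(1),
$$
uniformly in $t$. The last integral is zero by the substitution $u=\Psi_k(s)$, since $\Psi_k$ is Lipschitz and $\Psi_k(a_k)=\Psi_k(b_k)=0$. This proves the claim about $r_k$.

In particular, $r_k(T)\to0$. Step 2, applied with $E_k=I_k$, also gives $\pr{r_k}{y_k}\to0$. Since $\cF_k(\theta_k)=\cF_k(0)+\alpha_kr_k$, inequalities \eqref{test} and \eqref{dipole} imply $\frac R2\limsup_k\|x_k\|_\infty\les c_0$. Now let $R\to\infty$.

\medskip

{\it Step 4. We have $p_k\to0$.} Let $\eta_k=R\sgn p_k$. By the monotonicity of $G$ and \eqref{linear},
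$$
R|G(\xi_k)|=\lan G(\xi_k),\eta_k\ran\les\lan G(\xi_k),\xi_k\ran-\lan G(\eta_k),\xi_k-\eta_k\ran\les c_2\lambda_k+C_R(1+|\xi_k|).
$$
By Step 3, $|\xi_k|/\lambda_k\to0$. Hence $\limsup_k|p_k|\les c_2/R$ for every $R>0$.

\medskip

{\it Step 5. Passage to the limit.} By Step 2 and the Dunford--Pettis theorem, we may assume that $y_k\to\bar y$ weakly in $L^1$. Fix $\theta\in\Theta$ and divide \eqref{identity} by $\lambda_k$. The left side is nonnegative. By Steps 3 and 4, the right side tends to $-\pr{w-\cF_{\alpha,\f}(\theta)}{\bar y}$. This proves \eqref{separation}.

Suppose that $\bar y=0$, and take $\theta_k=(\sgn y_k,0,0)$. The set $\{\cF_k(\theta_k)\}$ is precompact in $\cC$, so \eqref{weak-strong}, Step 4, and \eqref{test} give $\|y_k\|_1\to0$. But $\|y_k\|_1=1-|p_k|-1/\lambda_k\to1$. Therefore $\bar y\ne0$.
\end{proof}

The next lemma rules out \eqref{separation} in the two situations of Theorem \ref{thm:main}. In both, we use $\bar y$ itself as a direction for the test input $v$.

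\begin{lemma}\label{lem:nosep}
Assume {\rm(H1)} and {\rm(H2)}, and let $\alpha\in[0,1]$ and $\f\in\cC$. Suppose that either

{\rm(I)} $w_*=\f+\cF(\theta_*)$ for some $\theta_*=(w_*,v_*,\eta_*)\in\Theta_c$, or

{\rm(II)} condition \eqref{growth} holds.

\noindent Then the only $\bar y\in L^1$ satisfying \eqref{separation} is $\bar y=0$.
\end{lemma}

\begin{proof}
Put $\mu(t)=\int_t^T|\bar y(s)|ds$.

\medskip

{\it Case} (I). Here $\cF_{\alpha,\f}(\theta_*)=w_*$. For $a\in L^\infty$ and $\e,\rho>0$, let $\theta=(w_*+\e a,v_*+\rho\bar y,\eta_*)$. Using first \eqref{separation} and then $\cE(\theta,\theta_*)\ges0$, we obtain
$$
\e\pr{a}{\bar y}\les\alpha\pr{\cF(\theta)-\cF(\theta_*)}{\bar y}\les\frac{\alpha\e}{\rho}\pr{\cH(\theta)-\cH(\theta_*)}{a}.
$$
Divide by $\e$ and let $\e\to0$. Since $a$ is arbitrary, for each $\rho>0$ we have, for a.e.\ $t$,
\begin{equation}\label{ray}
\begin{aligned}
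\bar y(t)={}&\frac\alpha\rho\Big[h\big(t,w_*(t),\cK v_*(t)+\rho\cK\bar y(t),\eta_*\big)-h\big(t,w_*(t),\cK v_*(t),\eta_*\big)\Big]\\
&+\alpha\int_t^TD_g(t,s)\bar y(s)ds.
\end{aligned}
\end{equation}
The right side is continuous in $t$. So $\bar y$ has a continuous version, and for this version \eqref{ray} holds for all $t$ and all $\rho>0$. We may therefore let $\rho$ depend on $t$.

Choose $\rho=1/(\mu(t)+\kappa)$ with $\kappa>0$. Then $|\rho\cK\bar y(t)|\les\|K\|_\infty$, so the bracket in \eqref{ray} is bounded independently of $t$ and $\kappa$. Letting $\kappa\to0$, we get $|\bar y(t)|\les C\mu(t)$. By Gronwall's inequality, $\bar y=0$.

\medskip

{\it Case} (II). For $w\in L^\infty$ and $\rho>0$, let $\theta=(w,\rho\bar y,0)$. By \eqref{growth} and \eqref{affine},
$$
|\cH(\theta)(t)-\cH(0)(t)|\les C_w+\rho L_1\mu(t),\qquad L_1:=L_0\|K\|_\infty+\|D_g\|_\infty,
$$
where $C_w$ does not depend on $\rho$. Using \eqref{separation} and then $\cE(\theta,0)\ges0$, we have
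$$
\pr{w-\cF_{\alpha,\f}(0)}{\bar y}\les\alpha\pr{\cF(\theta)-\cF(0)}{\bar y}\les\frac\alpha\rho\pr{\cH(\theta)-\cH(0)}{w}.
$$
Letting $\rho\to\infty$ gives
$$
\pr{w}{\bar y}\les\pr{\cF_{\alpha,\f}(0)}{\bar y}+L_1\int_0^T|w(t)|\mu(t)dt.
$$
Take $w(t)=Re^{\beta t}\sgn\bar y(t)$ with $\beta=2L_1+1$. By Fubini's theorem, $\int_0^Te^{\beta t}\mu(t)dt\les\beta^{-1}\int_0^Te^{\beta t}|\bar y(t)|dt$. Hence
$$
\frac R2\int_0^Te^{\beta t}|\bar y(t)|dt\les\pr{\cF_{\alpha,\f}(0)}{\bar y}\qquad\text{for every }R>0,
$$
and $\bar y=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $(X,Y)$ is a solution, then $\f$ is feasible with $(w,v)=(X,Y)$. For the converse in (i), choose $w_*$ as in Case (I) of Lemma \ref{lem:nosep}. For (ii), choose $w_*=0$.

In either case, the solutions of \eqref{para} for $\alpha\in[0,1]$ form a bounded subset of $\cC\times\cC$. Otherwise there would be solutions with $\alpha_k\to\alpha$ and norms tending to infinity, and Lemmas \ref{lem:blowup} and \ref{lem:nosep} would contradict each other.

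Define $\Phi(\alpha,X,Y)=(\widetilde X,\widetilde Y)$ on $[0,1]\times\cC\times\cC$ by
$$
\widetilde X=\cF_{\alpha,\f}(X,Y,X(T)),\qquad\widetilde Y=\cH_\alpha(\widetilde X,Y,\widetilde X(T)).
$$
This map is continuous, and the fixed points of $\Phi(\alpha,\cdot)$ are the solutions of \eqref{para}. When $(X,Y)$ ranges in a bounded set, $\widetilde X$, $\cK Y$, and the integral term of $\cH$ range in precompact sets. The same is then true of $h(\cdot,\widetilde X,\cK Y,\widetilde X(T))$, and hence of $\widetilde Y$. Finally, $\Phi(0,\cdot)\equiv(w_*,w_*)$. The Leray--Schauder theorem provides a solution for $\alpha=1$. This proves (i) and (ii).

In (iii), uniqueness is Proposition \ref{prop:unique}. Let $\f_k\to\f$, all feasible, and let $(X_k,Y_k)$ be the solution for $\f_k$. This sequence is bounded, by Lemma \ref{lem:blowup} with $\alpha_k=1$ and Case (I) of Lemma \ref{lem:nosep}. The forward equation then shows that $\{X_k\}$ is precompact in $\cC$, after which the backward equation shows the same for $\{Y_k\}$. Every limit point solves \eqref{FBVIE} with free term $\f$. By uniqueness, the whole sequence converges to that solution.
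\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LWY}]
By Subsection \ref{sub:comparison}, (H2)--(H4) hold. Since $h$ is continuous and independent of $z$, it satisfies \eqref{growth} with $L_0=0$ and is Lipschitz in $z$. Apply Theorem \ref{thm:main}.
\end{proof}

\section{Examples}\label{sec:ex}

In this section a hat denotes the difference between the values at $\theta_1$ and $\theta_2$.

\begin{example}[Linear-convex Hamiltonian systems without growth conditions]
Consider \eqref{OS} with $A$, $B$, $q$, and $G$ continuous, and with $q(t,\cdot)$ and $G$ monotone. They need not be gradients. Take $K(t,r)=B(r,t)^\top$ and $\zeta=\cK v+B(T,\cdot)^\top G(\eta)$. By Fubini's theorem the terms containing $A$ cancel in \eqref{E}, and
$$
\cE(\theta_1,\theta_2)=\pr{q(\cdot,w_1)-q(\cdot,w_2)}{\wh w}+\|\wh\zeta\|_2^2\ges\|\wh\zeta\|_2^2.
$$
Consequently,
$$
|\cF(\theta_1)(t)-\cF(\theta_2)(t)|\les\|A\|_\infty\int_0^t|\wh w(s)|ds+\|B\|_\infty\sqrt{T\,\cE(\theta_1,\theta_2)}.
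$$
Thus (H2) and (H4) hold, and (H3)(b) follows from Young's inequality with $\theta_2=0$. As $h$ is independent of $z$, system \eqref{OS} has a unique solution for every $\f\in\cC$. In \cite[Example 4.1]{LWY2024}, this was obtained for $q=Q_x$ globally Lipschitz and strongly monotone, and for $G=M_x$ satisfying \eqref{MC-G}.
\end{example}

In the remaining examples, $K$ is the identity matrix, $G=0$, and $z=\cK v$. We use the identity $\pr{\int_0^\cdot a(s)ds}{v}=\pr{a}{z}$.

\begin{example}[A system that is monotone only after integration]\label{ex:nonlinear}
Let $n=1$, let $\sigma$ be any continuous nondecreasing function, and consider
$$
\left\{\begin{aligned}
X(t)&=\f(t)+\int_0^t\Big[X(s)^2-e^{s-t}Y(s)-\int_s^TY(r)dr\Big]ds,\\
Y(t)&=X(t)^3+\sigma(X(t))+\int_t^Te^{t-s}X(s)ds.
\end{aligned}\right.
$$
For $a\in\cC$, put $u(t)=\int_0^te^{s-t}a(s)ds$ and $P(a)=\pr{a}{u}$. Since $a=u'+u$, we have $P(a)=\frac12u(T)^2+\|u\|_2^2\ges0$. Now
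$$
\cE=P(\wh w)+P(\wh v)+\int_0^T\Big[\big(w_1^3-w_2^3+\sigma(w_1)-\sigma(w_2)\big)\wh w-(w_1^2-w_2^2)\wh z+\wh z^{\,2}\Big]dt.
$$
The last two terms in the bracket are together at least $-\frac14(w_1^2-w_2^2)^2\ges-\frac13(w_1^3-w_2^3)\wh w$. Hence
$$
\cE\ges\frac16\|\wh w\|_4^4+\pr{\sigma(w_1)-\sigma(w_2)}{\wh w}.
$$
So (H2), (H3)(a), and (H4) hold, and there is a unique solution for all $T$ and $\f$. This is so although, for $\f\equiv1$, the forward equation with input $Y=0$ blows up at $t=1$.

For $\sigma(x)=x$, condition \eqref{IMC} holds with $\gamma=1$. However, \eqref{MC} fails for every $\sigma$ and $G$, even with $\gamma=0$. Indeed, take $w_1=w_2=v_2=0$ and $t=0$. The left side of \eqref{MC} is then
$$
-\Big(\int_0^Tv_1(s)ds\Big)^2-v_1(0)\int_0^Te^{-s}v_1(s)ds.
$$
It is positive when $v_1$ has mean zero and $v_1(0)<0<\int_0^Te^{-s}v_1(s)ds$.
\end{example}

\begin{example}[Feasibility can fail]\label{ex:infeasible}
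Let $n=1$ and $H(x,z)=\frac12[(x^2+z)^+]^2-\frac12z^2$. This $C^1$ function is convex in $x$ and concave in $z$, so $(H_x,-H_z)$ is monotone. Take $\f\equiv1$, $g=0$, and
$$
f=H_z=\max\{x^2,-z\},\qquad h=x+H_x=x+2x(x^2+z)^+.
$$
Then $\cE\ges\|\wh w\|_2^2$, so (H1)--(H4) hold, and $h$ is locally Lipschitz.

If $T<1$, then $\f$ is feasible with $w(t)=1/(1-t)$ and $v=0$. Conversely, any solution of the forward equation satisfies $w'\ges w^2$ and $w(0)=1$, whence $0<1/w(t)\les1-t$. By Theorem \ref{thm:main}, the system has a unique solution if $T<1$ and none if $T\ges1$. Thus the constant $L_0$ in \eqref{growth} cannot be allowed to depend on $R$.
\end{example}

\begin{example}[Linear coercivity is insufficient]
Let $n=2$, $T=\pi/2$, and $c>0$. Let $J$ be the rotation through $\pi/2$, and let $b(x)=x/\sqrt{1+|x|^2}$. Take $\f\equiv x_0$, $g=0$, $f=Jz$, and $h=-Jx+c\,b(x)$. These coefficients are smooth and globally Lipschitz, and $\f$ is feasible with $v=0$. Since $J$ is skew-symmetric,
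$$
\cE(\theta_1,\theta_2)=c\pr{b(w_1)-b(w_2)}{\wh w},\qquad\cE(\theta,0)\ges c\|w\|_1-cT.
$$
So (H1), (H2), and (H4) hold, as does the inequality in (H3)(a) for all $N\les c$. Any solution satisfies
$$
X''+X=-cJb(X),\qquad X(0)=x_0,\qquad X'(\pi/2)=0.
$$
Multiplying by $\sin t$ and integrating, we find $x_0=-c\int_0^{\pi/2}Jb(X(t))\sin t\,dt$, and hence $|x_0|<c$. There is no solution if $|x_0|\ges c$. Therefore the words ``for every $N$'' in (H3)(a) cannot be replaced by any fixed value of $N$, however large.
\end{example}

\section{Conclusion}

For the FBVIEs of \cite{LWY2024}, continuity of the coefficients and the integrated inequality \eqref{IMC}, with a continuous monotone $G$, suffice for well-posedness on every finite horizon. For the larger class \eqref{FBVIE}, under (H1)--(H3), existence is decided by the forward equation alone. The proofs use bounded kernels and compactness in $C([0,T];\R^n)$, so they do not cover singular kernels or stochastic equations. The a priori bound is obtained by contradiction, and it gives no explicit modulus of continuity for the solution map.

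\end{document}
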